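# Fixed-Budget Best Arm Identification with Contextual Information: Matching Variance-Dependent Minimax Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget *best arm identification* (BAI) with $K$ treatment arms, where a context is observed before each draw and the goal is the arm with the highest marginal mean. Kato, Imaizumi, Ishihara and Kitagawa (2023) gave variance-dependent lower and upper bounds for the worst-case expected simple regret that differ by a factor of order $\sqrt{\log K}$. We close this gap for every variance profile. Let $G$ be the Gram matrix of the conditional standard deviations and $V$ its largest eigenvalue. Let $W$ be the expected maximum of independent centered Gaussian variables with variances $G_{11},\dots,G_{KK}$. As the budget $T$ grows, the minimax regret is $(\sqrt V+W)/\sqrt T$ up to universal constants. When $V=o(W^2)$, it is $(1+o(1))W/\sqrt T$. Neither of the earlier bounds has the right order in general. The upper bound is attained by a *Spectral Elimination* strategy that uses $O(\log\log K)$ batches and does not know the variances. We also treat unknown context distributions and give a finite-sample bound under second moments.

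## 1 Introduction

An experimenter who compares several treatments often sees the covariates of each subject before assigning a treatment. Covariates are useful even when one treatment must eventually be chosen for the whole population, because each arm can be drawn mostly where its outcome is noisy. We ask how small the worst-case expected simple regret can be made in this way.

Kato et al. (2023) formulated this problem. Writing $\sigma^a(x)$ for the conditional standard deviation of arm $a$, they expressed their bounds through
$$V=\inf_w\max_{a\in[K]}\mathbb E\left[\frac{\sigma^a(X)^2}{w(a|X)}\right],$$
where $w$ ranges over allocation ratios. Their lower bound is $\frac1{12}\sqrt{V/T}$. For $K\ge3$, the upper bound for their two-stage strategy, TS-HIR, is $\sqrt{2V\log K/T}$. Without contexts, elimination is known to remove the logarithm (Even-Dar et al., 2006; Zhou and Tian, 2022). With contexts, the correct order has not, to our knowledge, been determined.

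We show that the answer is not a function of $V$ and $K$ alone. Let $G_{ab}=\mathbb E[\sigma^a(X)\sigma^b(X)]$, and let $v_{(1)}\ge\dots\ge v_{(K)}$ be the diagonal entries of $G$. Then $V=\lambda_{\max}(G)$, and as $T\to\infty$,
$$\text{minimax expected simple regret}\ \asymp\ \sqrt{\frac{\lambda_{\max}(G)+\max_k v_{(k)}\log(1+k)}{T}}.\tag{1}$$
The constants do not depend on $K$, the context distribution or the variances. The first term is the cost of sharing subjects among the arms. The second would remain even if all potential outcomes were observed.

The main difficulty is the upper bound. Median elimination works because discarding half of the arms halves the cost of sampling the others. This fails with contexts, since the surviving arms may all compete for the same subjects. We introduce an elimination rule that compares each arm with its competitors, as weighted by a Perron eigenvector. Whatever the data, the rule shrinks the spectral norm of the off-diagonal part of $G$ by a prescribed factor. It costs only a constant number of standard errors in regret.

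Our contributions are:

1. lower bounds for all strategies, without the null consistency required by Kato et al. (2023);
2. an explicit form of their target allocation ratio, and a proof that following it always costs order $\sqrt{V\log K/T}$;
3. a strategy that attains (1), with the exact leading constant when the second term dominates;
4. extensions to unknown context distributions and to finite budgets.

**Organization.** Section 2 sets up the problem, and Section 3 gives the lower bounds. Section 4 defines the strategy. Section 5 gives its upper bound and the main result, Theorem 5.4. Section 6 discusses extensions. Further related work and the proofs are in the appendices.

## 2 Problem Setting

There are $K\ge2$ arms. A bandit model $P$ is a distribution of $(Y^1,\dots,Y^K,X)$, where $X\in\mathcal X\subset\mathbb R^D$ is the context and the potential outcomes $Y^a$ are conditionally independent given $X$. An independent copy is generated in each round $t\in[T]$. The decision maker sees $X_t$, draws an arm $A_t$, and observes $Y_t=Y_t^{A_t}$. After round $T$, she recommends an arm $\hat a_T$. A strategy $\pi$ specifies these choices for every budget $T$ and may be randomized.

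Let $\zeta_P$ be the law of $X$. Let $f_P^a(x)$ and $\sigma_P^a(x)$ be the conditional mean and standard deviation of $Y^a$, and let $\mu_P^a=\mathbb E_P[Y^a]$. The simple regret is
$$r_T=\max_a\mu_P^a-\mu_P^{\hat a_T}.$$
For a class $\mathcal P$ of bandit models, put
$$\underline R(\pi)=\liminf_{T\to\infty}\ \sup_{P\in\mathcal P}\sqrt T\,\mathbb E_P[r_T].$$

**Notation.** For a symmetric matrix $H$, we write $\|H\|$ for its spectral norm, $H_S$ for its principal submatrix on $S$, and $H^\circ$ for $H$ with its diagonal set to zero. If $H$ is nonnegative with positive off-diagonal entries, its *Perron vector* is the positive unit eigenvector for the eigenvalue $\|H\|$. The norm of a nonnegative matrix is nondecreasing in its entries. We write $\mathrm{gw}(\Sigma)=\mathbb E[\max_aZ_a]$ for $Z\sim\mathcal N(0,\Sigma)$, and $\Phi$ for the standard normal distribution function. The symbols $\asymp$ and $\lesssim$ hide universal constants only.

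## 3 Lower Bounds for the Worst-case Expected Simple Regret

For a model $P$, define
$$G_{ab}=\int\sigma_P^a\sigma_P^b\,d\zeta_P,\qquad v_a=G_{aa},$$
$$V=\|G\|,\qquad W=\mathrm{gw}\big(\mathrm{diag}(v_1,\dots,v_K)\big),\qquad U=\mathrm{gw}\big(\mathrm{Cov}(f_P(X))\big),$$
where $f_P=(f_P^1,\dots,f_P^K)^\top$. We write $V(P)$, $W(P)$ and $U(P)$ when the model needs to be shown. By Lemma B.1,
$$W^2\asymp\max_kv_{(k)}\log(1+k).\tag{2}$$
Since $v_a\le V$, we also have $W\le\sqrt{2V\log K}$. The quantity $U$ matters only when the context distribution is unknown.

### 3.1 Recap: The Target Allocation Ratio

Kato et al. (2023) call the minimizer of $\max_a\mathbb E[\sigma^a(X)^2/w(a|X)]$ the *target allocation ratio*. For $K\ge3$, they solve for it when there is no context. In general, it is given by an eigenvector.

**Lemma 3.1.** *Let $\sigma^a>0$ for all $a$, and let $u$ be the Perron vector of $G$. Then*
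$$\min_w\max_a\mathbb E\left[\frac{\sigma^a(X)^2}{w(a|X)}\right]=\|G\|.$$
*The almost surely unique minimizer is*
$$w^*(a|x)=\frac{u_a\sigma^a(x)}{\sum_bu_b\sigma^b(x)},$$
*and under $w^*$ all $K$ expectations are equal.*

### 3.2 Bandit Models

**Definition 3.2 (Regular class).** A class $\mathcal P$ is *regular* if there are constants $0<m<M$ such that the following hold.

**(i) Moments.** For all $P\in\mathcal P$, $a$ and $x$, we have $\sigma_P^a(x)\ge m$ and $\mathbb E_P[(Y^a)^4|X=x]\le M^4$.

**(ii) Consistent estimation.** There are estimators $\hat f^a$ and $\hat\sigma^a$, based on $n$ rounds of uniform sampling, such that for every $a$,
$$\sup_{P\in\mathcal P}\mathbb E_P\int\big(|\hat f^a-f_P^a|+|\hat\sigma^a-\sigma_P^a|\big)\,d\zeta_P\to0\qquad(n\to\infty).$$

No rate is required in (ii). If $\mathcal X$ is finite, (ii) follows from (i) by using the sample moments of each cell, clipped at $M$. Indeed, contexts of probability below $n^{-1/2}$ contribute $o(1)$, and the sample sizes of all other cells diverge.

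A class satisfies the *parallel shift* condition of Kato et al. (2023) with constant $B$ if
$$|f_P^a(x)-f_P^b(x)|\le B|\mu_P^a-\mu_P^b|\qquad\text{for all }P,a,b,x.$$
We assume this only where we say so.

**Definition 3.3 (Rich class).** A *Gaussian null model* $P_0$ has $X\sim\zeta$ and $Y^a|X=x\sim\mathcal N(f^a(x),\sigma^a(x)^2)$. Here $f^a$ is bounded, $\int f^ad\zeta=0$, and $m\le\sigma^a\le M$.

Write $\sigma=(\sigma^1,\dots,\sigma^K)^\top$. For $\theta\in[0,\infty)^K\cup(-\infty,0]^K$, let $P_{a,\theta}$ be obtained from $P_0$ by adding $\sigma^a(x)\,\theta^\top\sigma(x)$ to the conditional mean of arm $a$. A class is *rich at $P_0$* if it contains $P_{a,\theta}$ for every $a$ and all sufficiently small such $\theta$.

These are location shifts with fixed variances. When $f=0$, they satisfy the parallel shift condition with $B=(M/m)^2$.

### 3.3 Asymptotic Lower Bounds

In the next two theorems, $V$, $W$, $U$ and $w^*$ are those of $P_0$. The proofs are in Appendix C.

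**Theorem 3.4.** *Let $\mathcal P$ be rich at a Gaussian null model $P_0$. Every strategy $\pi$ satisfies:*

*(a) $\underline R(\pi)\ge\max\{\sqrt V/9,\ W/7\}$.*

*(b) $\underline R(\pi)\ge\Phi(s)\big(W-(s+1)\sqrt V\big)$ for every $s\ge0$.*

*(c) Let $P^h$ be obtained from $P_0$ by replacing $\zeta$ with the law proportional to $e^{h^\top f(x)}\zeta(dx)$. If $\mathcal P$ contains $P^h$ for all small $h\in\mathbb R^K$, then $\underline R(\pi)\ge(1-2^{-1/2})U$.*

### 3.4 Lower Bounds under the Target Allocation Ratio

We say that a strategy *tracks* $w^*$ if, under $P_0$,
$$\frac1T\sum_{t=1}^T\mathbb 1[A_t=a]\phi(X_t)\xrightarrow{\mathrm p}\int w^*(a|x)\phi(x)\,\zeta(dx)$$
for every arm $a$ and bounded measurable $\phi$. TS-HIR is designed to do this when $K\ge3$.

**Theorem 3.5.** *Let $\mathcal P$ be rich at $P_0$. If $\pi$ tracks $w^*$, then, whatever its recommendation rule,*
$$\underline R(\pi)\ge\sqrt V\max\Big\{\tfrac17\mathrm{gw}(I_K),\ \sup_{s\ge0}\Phi(s)\big(\mathrm{gw}(I_K)-s-1\big)\Big\}.$$

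The right side has order $\sqrt{V\log K}$, and it equals $(1-o(1))\sqrt{2V\log K}$ as $K\to\infty$. A sharper analysis of that allocation therefore cannot remove the logarithm.

## 4 The SE-AIPW Strategy

The strategy combines *Spectral Elimination* (SE) with the augmented inverse probability weighting (AIPW) estimator of Robins et al. (1994). It has one tuning parameter $\eta\in(0,1/4]$. We set $q=\eta^2/64$.

### 4.1 Allocation Ratios and Estimators

The first $\lceil\sqrt T\rceil$ rounds use uniform sampling. They give estimators $\hat f^a$ and $\hat\sigma^a$, which we clip to $[-M,M]$ and $[m,M]$ respectively. In the next $n_X=\lfloor\eta T\rfloor$ rounds only the contexts are recorded, and $\hat\zeta$ denotes their empirical distribution. If $\zeta_P$ is known, we instead set $\hat\zeta=\zeta_P$. Put
$$\hat G_{ab}=\int\hat\sigma^a\hat\sigma^b\,d\hat\zeta,\qquad\hat V=\|\hat G\|.$$
These objects are not updated afterwards.

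The remaining rounds are divided into stages. A *stage* $(S,u,n)$ is specified by a set of arms $S$, a positive vector $u\in\mathbb R^S$ and a length $n$. In each of its rounds, arm $a\in S$ is drawn with probability
$$w(a|X_t)=\frac{u_a\hat\sigma^a(X_t)}{\sum_{b\in S}u_b\hat\sigma^b(X_t)}.$$
Summing over its own rounds only, the stage returns
$$\hat\mu^a=\int\hat f^ad\hat\zeta+\frac1n\sum_t\psi_t^a,\qquad\psi_t^a=\frac{\mathbb 1[A_t=a]\,(Y_t-\hat f^a(X_t))}{w(a|X_t)}.\tag{3}$$
The variance of this estimator is governed by the identity
$$\int\frac{\hat\sigma^a(x)^2}{w(a|x)}\,\hat\zeta(dx)=\frac{(\hat G_Su)_a}{u_a}.\tag{4}$$

### 4.2 The Spectral Elimination Rule

Let $|S|\ge2$. Let $H$ be a symmetric matrix on $S$ with zero diagonal and positive off-diagonal entries, and let $y$ be its Perron vector. Then
$$p_{ab}=\frac{H_{ab}\,y_b}{\|H\|\,y_a}$$
defines a stochastic matrix.

The rule $\mathrm{SE}(H,\hat\mu)$ scans the arms of $S$ in decreasing order of $\hat\mu^a$, breaking ties by index. It keeps arm $a$ if and only if
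$$\sum_{b\text{ kept before }a}p_{ab}\le q.$$

### 4.3 The SE-AIPW Strategy

Let $J$ be the smallest positive integer with $16^J\ge\log K$, and let $V_j=16^{-j}\hat V$. Define
$$S_j=\{a:\hat G_{aa}\le V_j\}\quad(0\le j\le J),\qquad S_{J+1}=\emptyset,$$
$$\bar v_a=\max\{\hat G_{aa},V_{J+1}\},\qquad\hat C_{ab}=\frac{\hat G_{ab}}{\sqrt{\bar v_a\bar v_b}},\qquad n_j=\Big\lfloor\tfrac38\,4^{-j}\eta T\Big\rfloor.$$
Note that $S_0=[K]$.

**Algorithm 1: SE-AIPW strategy.**

1. **Initialization.** Compute $\hat f$, $\hat\sigma$ and $\hat\zeta$. Set $\mathcal A=[K]$.
2. **First pass.** For $j=0,1,\dots,J$:
   - Let $S=\mathcal A\cap S_j$, and let $u$ be the Perron vector of $\hat G_S$. Run the stage $(S,u,n_j)$.
   - Remove from $\mathcal A$ the arms of $S$ that $\mathrm{SE}(\hat G_S^\circ,\hat\mu)$ does not keep.
3. **Second pass.** For $j=J-1,\dots,0$, do the same, but eliminate with $\mathrm{SE}(\hat C_S^\circ,\hat\mu)$.
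4. **Final stage.** Let $y$ be the Perron vector of $\hat C_{\mathcal A}$, and let $u_a=y_a/\sqrt{\bar v_a}$. Run the stage $(\mathcal A,u,n)$ on all $n$ remaining rounds.
5. **Recommendation.** Return $\hat a_T\in\arg\max_{a\in\mathcal A}\hat\mu^a$.

Elimination stages with $|S|\le1$ are skipped. The two passes use at most $2\sum_jn_j\le\eta T$ rounds, so $n\ge(1-2\eta)T-\lceil\sqrt T\rceil$.

The first pass removes the competition among arms of similar variance. The second removes the competition between variance levels.

## 5 Asymptotic Minimax Optimality of the SE-AIPW Strategy

### 5.1 Properties of the Elimination Rule

The following two lemmas are deterministic. They are proved in Appendix D.

**Lemma 5.1.** *Let $S'$ be the set kept by $\mathrm{SE}(H,\hat\mu)$.*

*(a) $\|H_{S'}\|\le2\sqrt q\,\|H\|$.*

*(b) Write $\hat\mu=\nu+\xi$ for any $\nu\in\mathbb R^S$. Let $a$ maximize $\nu$ over $S$, and put $\ell=\nu^a-\max_{b\in S'}\nu^b$. Then either $\ell=0$ or*
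$$\sum_bp_{ab}\,\mathbb 1[\xi^b-\xi^a\ge\ell]>q.$$

By (b), the loss is controlled by a fixed quantile of the estimation errors, so it involves no union bound over arms.

**Lemma 5.2.** *In a stage with index $j\ge1$, we have $\|\hat G_S\|\le2V_j$ in the first pass and $\|\hat G_S\|\le4V_j$ in the second. In the final stage, $\|\hat C_{\mathcal A}\|\le1+\eta$.*

By (4), the final stage therefore estimates each surviving arm with variance at most about $(1+\eta)\bar v_a/n$. Up to the floor in $\bar v_a$, this is nearly the precision that the arm would have if it were drawn in every round.

### 5.2 Upper Bounds for the Expected Simple Regret

**Theorem 5.3.** *Let $\mathcal P$ be regular, and put $c_\eta=9\sqrt{2\eta^{-1}\log(1+64\eta^{-2})}$. As $T\to\infty$, the SE-AIPW strategy satisfies*
$$\sqrt T\,\mathbb E_P[r_T]\le c_\eta\sqrt{V(P)}+(1+3\eta)W(P)+\eta^{-1/2}U(P)+o(1),$$
*uniformly over $P\in\mathcal P$. The term containing $U(P)$ can be deleted if the context distribution is known, or if $\mathcal P$ satisfies the parallel shift condition.*

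The proof is in Appendix E. The bound uses the variances of $P$ itself, so it also covers models whose variances change with the means.

### 5.3 Asymptotic Minimax Optimality

We say that a regular class $\mathcal P^*$ has *variance profile* $(\zeta,\sigma)$ if:

- every $P\in\mathcal P^*$ has $\zeta_P=\zeta$ and $\sigma_P^a\le\sigma^a$ for all $a$;
- $\mathcal P^*$ is rich at the Gaussian null model given by $\zeta$, $\sigma$ and $f=0$.

For example, let $\mathcal X$ be finite and $m\le\sigma^a\le M/2$. One may then take all models that satisfy Definition 3.2(i) and the first condition above. One may also restrict them to Gaussian outcomes with variances exactly $(\sigma^a)^2$, or impose the parallel shift condition with any $B\ge(M/m)^2$.

**Theorem 5.4 (Main theorem).** *Let $K\ge2$, let $\mathcal P^*$ have variance profile $(\zeta,\sigma)$, and compute $V$ and $W$ from this profile. Put $R_T=\inf_\pi\sup_{P\in\mathcal P^*}\sqrt T\,\mathbb E_P[r_T]$. Then*
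$$\frac{\sqrt V+W}{16}\ \le\ \liminf_{T\to\infty}R_T\ \le\ \limsup_{T\to\infty}R_T\ \le\ 68\sqrt V+2W.$$
*Along any sequence of such classes with $V/W^2\to0$, both limits equal $(1+o(1))W$.*

*The upper bounds are attained by SE-AIPW without knowledge of $\sigma$. Under the parallel shift condition, knowledge of $\zeta$ is not needed either.*

*Proof.* Theorem 3.4(a) gives $\sqrt V+W\le16\underline R(\pi)$ for every strategy. Since a strategy may depend on $T$, this proves the first inequality.

Every $P\in\mathcal P^*$ has $V(P)\le V$ and $W(P)\le W$. Since $\zeta$ is common to the class, a strategy may use it. Theorem 5.3 thus gives
$$\limsup_TR_T\le c_\eta\sqrt V+(1+3\eta)W.$$
Taking $\eta=1/4$ proves the last inequality, because $c_{1/4}<68$.

If $V/W^2\to0$, this bound and Theorem 3.4(b) place both limits between $(\Phi(s)-o(1))W$ and $(1+3\eta+o(1))W$. Let $s\to\infty$ and $\eta\to0$. ∎

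Together with (2), this proves (1).

**Example 5.5 (Few contexts).** Let $\rho=\operatorname{tr}(G)/V$, so that $1\le\rho\le\min\{K,|\mathcal X|\}$. Since $v_{(k)}\le V\min\{1,\rho/k\}$, relation (2) gives $W^2\lesssim V\log(1+\rho)$. For bounded $\rho$, the minimax regret has order $\sqrt{V/T}$. By Theorem 3.5, tracking $w^*$ then loses the full factor $\sqrt{\log K}$.

**Example 5.6 (Groups of arms).** Divide the arms into $d$ groups of size $k$, and let $X$ be uniform on $[d]$. Let $\sigma^a(x)^2=d/k$ if $a$ belongs to group $x$, and $\sigma^a(x)=m$ otherwise. As $m\to0$, we have $V\to1$ and $v_a\to1/k$. For small $m$, the limits of $R_T$ therefore have order
$$1+\sqrt{(\log K)/k}.$$
Varying $k$ gives every order between the two bounds of Kato et al. (2023). For $k\asymp\sqrt{\log K}$, each of those bounds is off by a factor of order $(\log K)^{1/4}$. For $k=o(\log K)$ and sufficiently small $m$, the limits equal $(1+o(1))\sqrt{2(\log K)/k}$.

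## 6 Discussion and Related Work

### 6.1 Unknown Context Distributions

When the context distribution is unknown and parallel shift fails, the third term of Theorem 5.3 is necessary. Suppose that a class contains the perturbations $P_{a,\theta}$ and $P^h$ of a Gaussian null model $P_0$ for all small $\theta$ and $h$. Parts (a) and (c) of Theorem 3.4 show that every strategy has
$$\underline R(\pi)\ge\frac{\sqrt{V(P_0)}+W(P_0)+U(P_0)}{20}.$$
The three quantities are continuous in $\theta$ and $h$. Hence the bound of Theorem 5.3 with $\eta=1/4$ is optimal up to a universal constant in arbitrarily small such neighborhoods of $P_0$.

### 6.2 A Non-asymptotic Upper Bound

If a bound on the conditional second moments is supplied, neither asymptotics nor regularity is needed. The proof is in Appendix F.

**Theorem 6.1.** *Let $\zeta$, functions $\tilde f^a\in L^1(\zeta)$ and positive functions $\sigma^a\in L^2(\zeta)$ be given. Compute $V$ and $W$ from $(\zeta,\sigma)$. There are a universal constant $C$ and a strategy such that*
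$$\mathbb E_P[r_T]\le C\,\frac{\sqrt V+W}{\sqrt T}$$
*for every $T\ge C\log K$ and every $P$ with $\zeta_P=\zeta$ and $\mathbb E_P[(Y^a-\tilde f^a(X))^2|X]\le\sigma^a(X)^2$ for all $a$.*

### 6.3 Comparison with Median Elimination

Without contexts, $G$ has rank one, $V=\sum_a(\sigma^a)^2$ and $W\lesssim\sqrt V$. We do not claim the rate in this case as new. For known sub-Gaussian variance proxies, its PAC counterpart is due to Zhou and Tian (2022).

Our geometrically shrinking stages come from median elimination (Even-Dar et al., 2006), and grouping arms by variance follows Zhou and Tian (2022). Those methods reduce the number of arms. In Example 5.6, however, removing half of the arms may leave whole groups intact, so $\|G\|$ barely changes. Lemma 5.1 and the two passes overcome this obstacle.

## 7 Conclusion

With contextual information, the asymptotic minimax simple regret is determined, up to universal constants, by the largest eigenvalue and the ordered diagonal of one matrix. We also obtained the exact leading constant when $V=o(W^2)$, but we do not determine it in the other regimes. The numerical constants are not optimized, so the improvement in the upper bound concerns its order rather than its value at small $K$.

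## Appendix A: Related Work

**Minimax BAI.** For bounded outcomes without contexts, the minimax order is $\sqrt{K/T}$ (Audibert and Bubeck, 2009; Bubeck et al., 2011). Adusumilli (2022) and Kato (2024) study the minimax optimality of the Neyman allocation for two arms. Kato (2025) considers two-stage designs without contexts, and Joo (2025) considers selection after a one-shot experiment.

Chen et al. (2023) interpolate between bandit and full feedback by letting one draw reveal a group of arms. In our setting, each draw reveals one outcome, and the interpolation comes from the variances. Under full Gaussian feedback, the minimax regret is governed by a Gaussian width; see Yang and Yuan (2026). The terms $W$ and $U$ are of this type.

**Contextual information.** Russac et al. (2021) and Kato and Ariu (2021) seek the marginally best arm at fixed confidence. Kato et al. (2024) learn context-dependent policies, which is a different target. Hahn et al. (2011), Armstrong (2022) and Li and Simchi-Levi (2026) study covariate-dependent designs and efficiency bounds for estimation.

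**Techniques.** Eigenvector solutions to equal-precision allocation problems, like Lemma 3.1, are known in survey sampling (Wesołowski and Wieczorkowski, 2017). The SE rule is a weighted form of the greedy construction of an independent set, and related thresholded rules occur in wireless scheduling (Kesselheim, 2011). Lemma 5.1(a) is an application of the Schur test. The lower bounds use standard change-of-measure and Neyman–Pearson arguments. Shifting one arm in a least favorable direction follows Kato et al. (2023).

## Appendix B: Preliminaries

The first two lemmas are standard. For B.1(b), see also van Handel (2017).

**Lemma B.1.** *(a) The function $\mathrm{gw}$ is nondecreasing in the positive semidefinite order and subadditive. Also, $\mathrm{gw}(s^2I_K)\le s\sqrt{2\log K}$. (b) Relation (2) holds.*

*Proof.* Monotonicity is Jensen's inequality. Subadditivity follows from $\max_a(Z_a+Z'_a)\le\max_aZ_a+\max_aZ'_a$. The last claim in (a) is the usual Gaussian maximal inequality.

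For (b), let $\kappa^2=\max_kv_{(k)}\log(1+k)$. A union bound gives
$$\mathbb P\big(\max_aZ_a>y\kappa\big)\le\sum_{k\ge1}(1+k)^{-y^2/2},$$
which is integrable over $y\ge2$. Thus $W\lesssim\kappa$. Conversely, for $k\ge2$,
$$W\ge\sqrt{v_{(k)}}\,\mathrm{gw}(I_k)\gtrsim\sqrt{v_{(k)}\log(1+k)}.$$
Keeping only the two largest variances gives $W\ge\sqrt{v_{(1)}/(2\pi)}$. ∎

**Lemma B.2.** *Let $\chi_1,\dots,\chi_n$ be i.i.d. centered vectors of dimension at most $K$, with $\mathbb E\|\chi_1\|^3\le b$ and $\mathrm{Cov}(\chi_1)\preceq\Sigma$. Let $Z\sim\mathcal N(0,\Sigma)$. For every convex $1$-Lipschitz function $F$,*
$$\mathbb EF\Big(n^{-1/2}\sum_t\chi_t\Big)\le\mathbb EF(Z)+C(K,b)\,n^{-1/6}.$$

*Proof.* Convolving $F$ with $\mathcal N(0,\tau^2I)$ changes it by at most $\tau\sqrt K$ and makes its third derivatives $O(\tau^{-2})$. Following Lindeberg, replace the summands one at a time by Gaussian vectors with the same covariance. By Taylor's formula, the total change is $O(\tau^{-2}n^{-1/2})$. Take $\tau=n^{-1/6}$. Finally, increasing the Gaussian covariance to $\Sigma$ cannot decrease the expectation of a convex function. ∎

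**Proof of Lemma 3.1.** For any allocation ratio $w$, the Cauchy–Schwarz inequality gives
$$\sum_au_a^2\,\mathbb E\left[\frac{\sigma^a(X)^2}{w(a|X)}\right]\ge\mathbb E\big[(u^\top\sigma(X))^2\big]=\|G\|,$$
with equality only if $w=w^*$ almost surely. Since $\sum_au_a^2=1$, the maximum over $a$ is at least the left side. Under $w^*$, the $a$-th expectation is $(Gu)_a/u_a=\|G\|$. ∎

## Appendix C: Proofs of the Lower Bounds (Theorems 3.4 and 3.5)

Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under $P_0$. Under $P_{a,\theta}$, arm $a$ has mean $(G\theta)_a$, and all other arms have mean zero. The log-likelihood ratio of the observations with respect to $P_0$ is
$$\sum_{t=1}^T\mathbb 1[A_t=a]\Big\{\theta^\top\sigma(X_t)\,g_t-\tfrac12\big(\theta^\top\sigma(X_t)\big)^2\Big\},\qquad g_t=\frac{Y_t^a-f^a(X_t)}{\sigma^a(X_t)}.\tag{5}$$
Under $P_0$, the variable $g_t$ is standard normal and independent of the past, $X_t$ and $A_t$. Deleting the indicator in (5) gives the log-likelihood ratio of the full data, which include all potential outcomes.

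### C.1 A Testing Lemma

**Lemma C.1.** *Fix a strategy $\pi$ and numbers $d_1,\dots,d_K>0$. Suppose that for every arm $a$, every $\delta\ne0$ and all large $T$, there is a model $Q_T\in\mathcal P$ with the following properties.*

- *Arm $a$ has mean $\delta/\sqrt T$, and the other arms have mean zero.*
- *The likelihood ratio $L_T$ of $Q_T$ to $P_0$, for either the observed or the full data, satisfies $\log L_T\xrightarrow{\mathrm d}\mathcal N(-\delta^2/(2d_a),\,\delta^2/d_a)$ under $P_0$.*

*Put $d=\max_ad_a$ and $\omega=\mathrm{gw}(\mathrm{diag}(d_1,\dots,d_K))$. Then, for all $s\ge0$,*
$$\underline R(\pi)\ge\max\Big\{\frac{\sqrt d}6,\ \frac\omega7,\ \Phi(s)\big(\omega-(s+1)\sqrt d\big)\Big\}.$$

*Proof.* Fix $a$, $\delta$ and $y\in\mathbb R$. Put $\kappa=|\delta|/\sqrt{d_a}$ and $c=e^{\kappa y-\kappa^2/2}$. By weak convergence,
$$\mathbb E_0\min\{L_T,c\}\to\Phi(y-\kappa)+c\,\Phi(-y).$$
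Therefore, uniformly over events $E$ determined by $\hat a_T$ with $\mathbb P_0(E)\le\Phi(-y)$,
$$\mathbb P_{Q_T}(E^c)\ge\mathbb E_0\min\{L_T,c\}-c\,\mathbb P_0(E)\ge\Phi(y-\kappa)-o(1).\tag{6}$$

First take $a$ with $d_a=d$, and $y=0$. If $\mathbb P_0(\hat a_T=a)\le1/2$, use $E=\{\hat a_T=a\}$ and $\delta=\frac34\sqrt d$. Otherwise, use $E=\{\hat a_T\ne a\}$ and $\delta=-\frac34\sqrt d$. In both cases, the regret on $E^c$ is $|\delta|/\sqrt T$. Hence
$$\underline R(\pi)\ge\tfrac34\Phi(-\tfrac34)\sqrt d\ge\sqrt d/6.$$

Next let $\tau\ge0$ solve $\sum_a\Phi(-\tau/\sqrt{d_a})=1$. A solution exists because $K\ge2$. For each $T$, some arm $a$ has $\mathbb P_0(\hat a_T=a)\le\Phi(-\tau/\sqrt{d_a})$. If $\delta=\tau-s\sqrt d$ is positive, apply (6) to that arm with $E=\{\hat a_T=a\}$ and $y=\tau/\sqrt{d_a}$. Since $y-\kappa\ge s$, we obtain
$$\underline R(\pi)\ge\Phi(s)(\tau-s\sqrt d).\tag{7}$$
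This is trivial if $\delta\le0$.

A standard normal $g$ satisfies $\mathbb E[g-y\mid g>y]\le\sqrt{2/\pi}$ for $y\ge0$. Thus
$$\omega\le\tau+\sum_a\mathbb E\big(\sqrt{d_a}\,g-\tau\big)_+\le\tau+0.8\sqrt d.$$
Together with (7), this gives the third bound. Taking $s=0$ in (7) gives $\omega\le(2+4.8)\underline R(\pi)$, which proves the second. ∎

### C.2 Proof of Theorem 3.4(a) and (b)

Let $\theta$ have $a$-th coordinate $\delta/(v_a\sqrt T)$ and all other coordinates zero. Then $(G\theta)_a=\delta/\sqrt T$, and
$$\sum_t\big(\theta^\top\sigma(X_t)\big)^2\xrightarrow{\mathrm p}\delta^2/v_a.$$
Given the contexts, the full-data log-likelihood ratio is Gaussian. Lemma C.1 therefore applies to every strategy with $d_a=v_a$. Since $v_a\le V$, this proves (b), as well as
$$\underline R(\pi)\ge W/7,\qquad\underline R(\pi)\ge\max_a\sqrt{v_a}/6.\tag{8}$$

Let $u$ be the Perron vector of $G$. Since $G\succeq Vuu^\top$, we have $v_a\ge Vu_a^2$. If $\max_au_a^2>1/2$, then (8) gives $\underline R(\pi)\ge\sqrt V/(6\sqrt2)\ge\sqrt V/9$.

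Otherwise, define
$$Q^a=P_{a,\theta}\quad\text{with}\quad\theta=\frac{\delta\,u}{Vu_a\sqrt T}.\tag{9}$$
Arm $a$ has mean $\delta/\sqrt T$ under $Q^a$. Let $\mathrm{KL}_a$ be the Kullback–Leibler divergence of the law of the observations under $P_0$ from that under $Q^a$. By (5),
$$\sum_au_a^2\,\mathrm{KL}_a=\frac{\delta^2}{2V^2T}\,\mathbb E_0\sum_t\big(u^\top\sigma(X_t)\big)^2=\frac{\delta^2}{2V}.$$
For $\delta>0$, the inequalities of Pinsker and Jensen yield
$$\sum_au_a^2\,\mathbb P_{Q^a}(\hat a_T=a)\le\sum_au_a^2\,\mathbb P_0(\hat a_T=a)+\frac\delta{2\sqrt V}\le\frac12+\frac\delta{2\sqrt V}.$$
With $\delta=\sqrt V/2$, some $Q^a$ has error probability at least $1/4$. Hence $\underline R(\pi)\ge\sqrt V/8$. ∎

### C.3 Proof of Theorem 3.4(c)

Put
$$\Gamma=\int ff^\top d\zeta,\qquad\varphi(h)=\log\int e^{h^\top f}d\zeta,\qquad Z_T=T^{-1/2}\sum_tf(X_t).$$
The likelihood ratio of $P^{h/\sqrt T}$ to $P_0$ is $\exp\{h^\top Z_T-T\varphi(h/\sqrt T)\}$. Uniformly for bounded $h$, we have $T\varphi(h/\sqrt T)\to h^\top\Gamma h/2$, and $\sqrt T$ times the vector of means tends to $\Gamma h$.

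Let $\lambda=\mathcal N(0,\Gamma^+)$, where $\Gamma^+$ is the pseudoinverse. Define
$$F_r(z)=\min_a\int_{\|h\|\le r}\Big\{\max_b(\Gamma h)_b-(\Gamma h)_a\Big\}\,e^{h^\top z-h^\top\Gamma h/2}\,\lambda(dh).$$
Integrating the regret against $\lambda$ over $\|h\|\le r$ gives $\underline R(\pi)\ge\liminf_T\mathbb E_0F_r(Z_T)$. The function $F_r$ is continuous and nonnegative, and $Z_T\xrightarrow{\mathrm d}Z\sim\mathcal N(0,\Gamma)$. Thus $\underline R(\pi)\ge\mathbb EF_r(Z)$. Monotone convergence then gives $\underline R(\pi)\ge\mathbb EF_\infty(Z)$.

The last expression is the Bayes regret for the mean vector $\Gamma h\sim\mathcal N(0,\Gamma)$ when $\Gamma h+Z$ is observed, with $Z$ independent of $h$. The posterior mean is $(\Gamma h+Z)/2\sim\mathcal N(0,\Gamma/2)$. The Bayes regret is therefore
$$\mathrm{gw}(\Gamma)-\mathrm{gw}(\Gamma/2)=(1-2^{-1/2})U.\qquad∎$$

### C.4 Proof of Theorem 3.5

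Use the models (9), for any $\delta\ne0$. By the tracking condition,
$$\sum_t\mathbb 1[A_t=a]\big(\theta^\top\sigma(X_t)\big)^2\xrightarrow{\mathrm p}\frac{\delta^2}{V^2u_a^2}\int u_a\sigma^a(x)\,u^\top\sigma(x)\,\zeta(dx)=\frac{\delta^2}V.$$
The coefficients of $g_t$ in (5) are uniformly $O(T^{-1/2})$. By the martingale central limit theorem, (5) converges in law to $\mathcal N(-\delta^2/(2V),\delta^2/V)$. Apply Lemma C.1 with $d_1=\dots=d_K=V$. ∎

## Appendix D: Proofs of Lemmas 5.1 and 5.2

**Proof of Lemma 5.1.** (a) Write $b\prec a$ if $b$ is scanned before $a$. Note that $H_{ab}=\|H\|\sqrt{p_{ab}p_{ba}}$. For $z\in\mathbb R^{S'}$, with sums over pairs in $S'$,
$$|z^\top H_{S'}z|\le2\sum_{b\prec a}H_{ab}|z_az_b|\le\|H\|\sum_{b\prec a}\big(q^{-1/2}p_{ab}z_a^2+q^{1/2}p_{ba}z_b^2\big).$$
For each kept arm $a$, the rule gives $\sum_{b\in S':\,b\prec a}p_{ab}\le q$. For each $b$, we have $\sum_ap_{ba}\le1$. The right side is thus at most $2\sqrt q\,\|H\|\,\|z\|^2$.

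(b) If $a$ is kept, then $\ell=0$. Otherwise, the arms kept before $a$ have total weight greater than $q$ under $p_{a\cdot}$. Each such arm $b$ satisfies $\hat\mu^b\ge\hat\mu^a$, so $\xi^b-\xi^a\ge\nu^a-\nu^b\ge\ell$. ∎

**Proof of Lemma 5.2.** We have $2\sqrt q=\eta/4\le1/16$. The diagonal entries of $\hat C$ are at most one, and
$$V_{j+1}\le\bar v_a\le V_j\qquad\text{for }a\in S_j\setminus S_{j+1}.\tag{10}$$

*First pass.* We claim that $\|\hat G_S^\circ\|\le V_j$ on entering stage $j$. This holds for $j=0$, because $\|\hat G^\circ\|\le\|\hat G\|$. If it holds at stage $j$, Lemma 5.1(a) gives $\|\hat G_{S'}^\circ\|\le V_{j+1}$. The next stage uses a subset of $S'$, so the claim follows by induction. Adding the diagonal gives $\|\hat G_S\|\le2V_j$.

Let $E_j$ be the set of arms in $S_j\setminus S_{j+1}$ that survive the first pass. By (10),
$$\|\hat C_{E_j}\|\le1+\|\hat G_{E_j}^\circ\|/V_{j+1}\le2.$$

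*Second pass.* On entering stage $j$, the set $S$ is the disjoint union of $E_j$ and $\mathcal A\cap S_{j+1}$. Suppose that $\|\hat C_{\mathcal A\cap S_{j+1}}\|\le2$. This holds for $j=J-1$, where the set is $E_J$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|\hat C_S\|\le4$, and (10) gives $\|\hat G_S\|\le4V_j$. By Lemma 5.1(a),
$$\|\hat C_{S'}\|\le1+\frac\eta4\|\hat C_S^\circ\|\le1+\eta\le2.$$
This continues the induction, and at $j=0$ it gives the last claim. The conclusions are trivial for skipped stages. ∎

## Appendix E: Proof of Theorem 5.3

We drop the subscript $P$. The constant $C_0$ depends only on $K$, $m$ and $M$, and it may change from line to line. All $o(1)$ terms are uniform over $\mathcal P$. Define
$$e^a=\int\hat f^a\,d(\hat\zeta-\zeta),\qquad\nu^a=\mu^a+e^a,$$
$$\varepsilon=\sum_a\int\big(|\hat f^a-f^a|+|\hat\sigma^a-\sigma^a|\big)d\zeta+\max_{a,b}\Big|\int\hat\sigma^a\hat\sigma^b\,d(\hat\zeta-\zeta)\Big|.$$
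These quantities are fixed once the initialization ends. Regularity and Chebyshev's inequality give $\mathbb E\varepsilon=o(1)$. Also $\|\hat G-G\|\le C_0\varepsilon$, so $\mathbb E\sqrt{\hat V}\le\sqrt V+o(1)$.

Steps 1–3 bound the regret with respect to $\nu$. Step 4 returns to $\mu$.

**Step 1: one stage.** Condition on the history before a stage $(S,u,n)$. The vectors $\psi_t=(\psi_t^a)_{a\in S}$ are then i.i.d., with $\mathbb E\psi_t^a=\int(f^a-\hat f^a)d\zeta$. By (3), $\hat\mu^a$ has conditional mean $\nu^a$ in every stage.

The entries of $\hat G$ lie in $[m^2,M^2]$, and $\bar v_a\in[m^2,KM^2]$. The eigenvector equations then give $u_a/u_b\le C_0$ in every stage. Hence $w(a|x)\ge1/C_0$ and $\mathbb E\|\psi_t\|^3\le C_0$.

Only one arm is drawn per round, so $\mathbb E[\psi_t\psi_t^\top]$ is diagonal. Its entries satisfy
$$\int\frac{(\sigma^a)^2+(f^a-\hat f^a)^2}{w(a|\cdot)}\,d\zeta\le\sum_{b\in S}\frac{u_b}{u_a}\int\hat\sigma^a\hat\sigma^bd\zeta+C_0\varepsilon\le\frac{(\hat G_Su)_a}{u_a}+C_0\varepsilon=:d_a.\tag{11}$$
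Lemma B.2 therefore applies to $Z=\sqrt n\,(\hat\mu^a-\nu^a)_{a\in S}$ with $\Sigma=\mathrm{diag}(d_a)$.

**Step 2: the elimination stages.** Here all $d_a$ equal $s^2=\|\hat G_S\|+C_0\varepsilon$. Let $a$ and $\ell$ be as in Lemma 5.1(b). The arm $a$ and the weights $p_{ab}$ are determined by the history. Put $\Lambda=\sqrt{2\log(1+1/q)}$ and $\beta=\Lambda/s$, and define
$$F(z)=\frac1\beta\log\Big(e^{\beta z_a}+\frac1q\sum_bp_{ab}e^{\beta z_b}\Big).$$
This function is convex and $1$-Lipschitz. Lemma 5.1(b) gives $\sqrt n\,\ell\le F(Z)-Z_a$. For a standard Gaussian vector $g$, Jensen's inequality gives
$$\mathbb EF(sg)\le\frac{\log(1+1/q)}\beta+\frac{\beta s^2}2=\Lambda s.$$
Since $Z_a$ is centered, Lemma B.2 shows that
$$\mathbb E[\sqrt n\,\ell\mid\text{history}]\le\Lambda\sqrt{\|\hat G_S\|+C_0\varepsilon}+o(1).$$

The stage lowers $\max_{b\in\mathcal A}\nu^b$ by at most $\ell$. The two stages with $j=0$ have $\|\hat G_S\|\le\hat V$, and Lemma 5.2 covers the others. Summing over both passes, the final set $\mathcal A$ satisfies
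$$\begin{aligned}\sqrt T\,\mathbb E\Big[\max_{a\in[K]}\nu^a-\max_{a\in\mathcal A}\nu^a\Big]&\le\Lambda\sqrt{\frac{8V}{3\eta}}\Big(2+(\sqrt2+2)\sum_{j\ge1}2^{-j}\Big)+o(1)\\&\le8.85\,\Lambda\sqrt{V/\eta}+o(1).\end{aligned}\tag{12}$$

**Step 3: the final stage.** The choice of $u$ gives $(\hat G_{\mathcal A}u)_a/u_a=\|\hat C_{\mathcal A}\|\,\bar v_a$. By Lemma 5.2,
$$d_a\le(1+\eta)(v_a+V_{J+1})+C_0\varepsilon.$$
Let $a$ maximize $\nu$ over $\mathcal A$. Then $\sqrt n\,(\nu^a-\nu^{\hat a_T})\le\max_bZ_b-Z_a$. We apply Lemma B.2 with $F=\max$, then Lemma B.1(a), and use $V_{J+1}\log K\le\hat V/16$. This gives
$$\sqrt T\,\mathbb E\Big[\max_{a\in\mathcal A}\nu^a-\nu^{\hat a_T}\Big]\le\sqrt{\frac{1+\eta}{1-2\eta}}\,\Big(W+\sqrt{V/8}\Big)+o(1).\tag{13}$$
For $\eta\le1/4$, the first factor is at most $1+3\eta$. Moreover, $(1+3\eta)/\sqrt8<0.62$ and $\Lambda/\sqrt\eta>7$. Since $c_\eta=9\Lambda/\sqrt\eta$, adding (12) and (13) yields
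$$\sqrt T\,\mathbb E\Big[\max_a\nu^a-\nu^{\hat a_T}\Big]\le c_\eta\sqrt V+(1+3\eta)W+o(1).\tag{14}$$

**Step 4: from $\nu$ to $\mu$.** Let $a^*$ maximize $\mu$. Then
$$r_T\le\Big(\max_a\nu^a-\nu^{\hat a_T}\Big)+e^{\hat a_T}-e^{a^*}.\tag{15}$$
If $\zeta$ is known, then $e=0$ and the proof is complete.

Otherwise, put $\bar e^a=\int f^ad(\hat\zeta-\zeta)$. Since $\hat\zeta$ is independent of $\hat f$,
$$\mathbb E(e^a-\bar e^a)^2\le n_X^{-1}\,\mathbb E\int(\hat f^a-f^a)^2d\zeta=o(1/T).$$
We may thus replace $e$ by $\bar e$ in (15), at an expected cost of $o(T^{-1/2})$. By Lemma B.2,
$$\sqrt T\,\mathbb E[\bar e^{\hat a_T}-\bar e^{a^*}]\le\sqrt T\,\mathbb E\max_a\bar e^a\le\eta^{-1/2}U+o(1).$$
With (14), this proves the general bound.

Finally, assume the parallel shift condition, and let $\Delta^a=\mu^{a^*}-\mu^a\le2M$. Then
$$\mathbb E(\bar e^a-\bar e^{a^*})^2\le B^2(\Delta^a)^2/n_X.$$
In particular, $\bar e^a=\bar e^{a^*}$ when $\Delta^a=0$. For $\Delta^a>0$, use the inequality $y\le\tau\Delta^a+y^2/(4\tau\Delta^a)$ with $\tau=T^{-1/4}$. It gives
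$$\mathbb E[\bar e^{\hat a_T}-\bar e^{a^*}]\le\tau\,\mathbb E[r_T]+\sum_a\frac{B^2\Delta^a}{4\tau n_X}=\tau\,\mathbb E[r_T]+O(T^{-3/4}).$$
Hence $(1-\tau)\sqrt T\,\mathbb E[r_T]$ is at most the right side of (14). That side is bounded uniformly in $P$, so dividing by $1-\tau$ changes it by $o(1)$. ∎

## Appendix F: Proof of Theorem 6.1

Run Algorithm 1 with $\eta=1/4$, $\hat f=\tilde f$, $\hat\sigma=\sigma$ and $\hat\zeta=\zeta$, without initialization rounds. Each $\hat\mu^a$ is then conditionally unbiased for $\mu^a$. The second-moment matrix of $\psi_t$ is diagonal, and by (4) its entries are at most $(G_Su)_a/u_a$.

Since $4^J\le4\max\{1,\sqrt{\log K}\}$, the condition $T\ge C\log K$ ensures that $n_j\gtrsim4^{-j}T$. In an elimination stage, Lemma 5.1(b) with $\nu=\mu$ gives
$$\ell^2\le q^{-1}\sum_bp_{ab}(\xi^b-\xi^a)^2.$$
By Lemma 5.2,
$$\mathbb E[\ell\mid\text{history}]\le\sqrt{\frac{2\|G_S\|}{q\,n_j}}\lesssim2^{-j}\sqrt{V/T}.$$
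The two passes therefore lose $O(\sqrt{V/T})$ in expectation.

The final stage has $n\ge T/2$ rounds, and $\mathbb E(\psi_t^a)^2\le d_a:=2\bar v_a$. In this stage we use a truncated mean, as in Bubeck et al. (2013). Label the arms so that $v_1\ge\dots\ge v_K$. Put
$$L_a=\log(1+a),\qquad\tau_a=\sqrt{nd_a/L_a},\qquad s_a=\sqrt{d_aL_a/n},$$
and replace $\psi_t^a$ in (3) by $\psi_t^a\,\mathbb 1[|\psi_t^a|\le\tau_a]$.

Condition on the history before this stage. The bias of $\hat\mu^a$ is at most $d_a/\tau_a=s_a$. Using $e^y\le1+y+y^2$ for $|y|\le1$, Chernoff's bound with parameter $1/\tau_a$ gives
$$\mathbb P\big(|\hat\mu^a-\mathbb E\hat\mu^a|>ys_a\big)\le2e^{L_a-yL_a}=2(1+a)^{1-y}.$$
The sum of these bounds over $a\ge1$ is integrable over $y\ge3$. Hence
$$\mathbb E\max_{a\in\mathcal A}|\hat\mu^a-\mu^a|\lesssim\max_as_a\lesssim\sqrt{\frac{\max_av_aL_a+V_{J+1}\log(1+K)}T}\lesssim\frac{W+\sqrt V}{\sqrt T},$$
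where the last step uses (2). The expected loss of the final stage is at most twice the left side. ∎
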